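\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Short Proofs of the Optimization and Generalization\\ Guarantees for Weight Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight normalization (WeightNorm) makes each neuron of a network depend only on the direction of its weight vector. For deep WeightNorm networks with smooth activations, Cisneros-Velarde, Chen, Koyejo and Banerjee bounded the Hessian of the predictor, deduced a loss reduction guarantee for gradient descent, and bounded the generalization gap. We give short proofs of all three theorems under the same assumptions. The Hessian bound, which is the technical core, follows by differentiating the forward pass twice along one line in parameter space. This needs no Hessian blocks or tensor norms, gives explicit constants, and saves a factor of the depth. For optimization, we observe that the hypothesis already contains a Polyak--\L ojasiewicz inequality, so the restricted strong convexity argument can be omitted. For generalization, we keep the known peeling strategy and replace its contraction and concentration tools by two elementary two-point inequalities.
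\end{abstract}

\section{Introduction}

WeightNorm, due to \citet{SK16}, rescales the incoming weights of every neuron to a prescribed Euclidean length. \citet{CCKB24} analyzed deep networks of this kind with smooth activations. Their central estimate is a bound on the spectral norm of the predictor's Hessian that is polynomial in the depth and holds arbitrarily far from the initial hidden weights. It underlies their main optimization theorem, and a generalization theorem completes their analysis. This paper simplifies the proofs of these results.

Our first contribution (Section~\ref{sec:hess}) is a direct proof of the Hessian bound. The original proof splits the Hessian into blocks indexed by pairs of layers, imports an estimate for each block from \citet{LZB20}, and controls its factors through five lemmas. One of these expands three third-order tensors into thirteen terms. We use instead that the norm of a Hessian is the largest absolute second derivative along a unit-speed line. Along a line, every activation is a function of one real variable. The normalized weight matrices have norm at most one, so passing through a layer changes the bound on each derivative only by an additive term. Summing these terms is the whole proof.

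Our second contribution (Section~\ref{sec:opt}) is a direct proof of the loss reduction theorem. The original route establishes restricted strong convexity (RSC), converts it into a restricted Polyak--\L ojasiewicz (PL) inequality, and then adapts a theorem of \citet{BCZB23}. However, the RSC parameter in question is by its formula at most $\norm{\nabla\cL}^2/(2\cL)$, where $\cL$ is the empirical loss. This is already a PL inequality at the current iterate, and it gives a better rate in one line.

Our third contribution (Section~\ref{sec:gen}) is a more elementary proof of the generalization bound. The gain here is smaller, since the strategy is still that of \citet{GRS18}. We prove the required contraction inequality in a few lines, without case analysis, and use it for both the layers and the loss. An inequality for $\cosh$ then handles the input layer, in place of a bounded-difference argument.

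Beyond calculus and elementary inequalities, we quote only the textbook Rademacher generalization bound, and only for the third theorem.

\section{Related work}

\paragraph{WeightNorm.}
The closest work is \citep{CCKB24}, from which we take the model and the three theorems. We know of no later simplification of their proofs. \citet{SK16} observed that gradient steps cannot shorten a weight vector under WeightNorm, a fact we use below. \citet{MVSL23} proved global smoothness properties for networks with a regularized form of WeightNorm.

\paragraph{Smoothness and Training of Neural Networks.}
Hessian bounds by blocks and tensor norms were developed by \citet{LZB20} and \citet{BCZB23}. Propagating directional derivatives through a network is the classical forward mode of differentiation; see \citet{P94}. Layerwise recursions for smoothness constants appear in \citep{RH20,MK26}, and \citet{XLL26} bound second directional derivatives by recursions over pairs of layers. Thus the recursive principle is not ours. Our point is that, for WeightNorm, moving all layers along a single line removes the need for any decomposition. Deriving a linear rate from a PL inequality goes back to \citet{P63}; see also \citet{KNS16}.

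\paragraph{Generalization of Neural Networks.}
Peeling layers inside an exponential moment is the idea of \citet{GRS18}. Rademacher bounds for weight-normalized ReLU networks were given by \citet{XW18}. Our Lemma~\ref{lem:contract} is the exponential case of the contraction inequality of \citet[equation~(4.20)]{LT91}, and we keep their reduction to one coordinate. Using $\cosh$ to control norms of random sums follows \citet{Pin94}.

\section{Problem setup: WeightNorm networks}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. The parameter vector $\theta$ lists the entries of $W_1\in\R^{m\times d}$, $W_2,\dots,W_L\in\R^{m\times m}$ and $v\in\R^m$. Let $W_{l,j}$ be the $j$-th row of $W_l$, and let $U_l$ be the matrix with rows $W_{l,j}/(\sqrt m\,\norm{W_{l,j}})$. The predictor is
\begin{equation}\label{eq:net}
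a_0=x,\qquad z_l=U_la_{l-1},\quad a_l=\phi(z_l)\quad(1\le l\le L),\qquad f(\theta;x)=\ip{v}{a_L},
\end{equation}
with $\phi$ applied entrywise. It is defined whenever the \emph{minimum weight vector norm} $w(\theta):=\min_{l,j}\norm{W_{l,j}}$ is positive. For data $(x_i,y_i)_{i=1}^n$, the empirical loss is $\cL(\theta):=\frac1n\sum_i(f(\theta;x_i)-y_i)^2$.

\begin{asmp}[\textbf{Activation}]\label{as:act}
The function $\phi$ is twice differentiable, with $|\phi'|\le1$ and $|\phi''|\le\beta_\phi$.
\end{asmp}

\begin{asmp}[\textbf{Scaling}]\label{as:scale}
All inputs, and the initial output vector $v_0$, have norm one.
\end{asmp}

Fix a radius $\rho_1$ and let $\Theta:=\{\theta: w(\theta)>0,\ \norm{v-v_0}\le\rho_1\}$. We abbreviate
\[
r:=1+\rho_1,\qquad A:=1+L|\phi(0)|\sqrt m,\qquad q:=\frac{A}{\sqrt m},\qquad
\Lambda:=\frac1{\sqrt m}+L^2\max\{|\phi(0)|,|\phi(0)|^2\},
\]
and $Y:=(\frac1n\sum_iy_i^2)^{1/2}$. Note that $\norm v\le r$ on $\Theta$. As in \citep{CCKB24}, constants hidden in $\cO(\cdot)$ may depend on $\beta_\phi$ and $Y$.

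\section{Bounds on the predictor and its derivatives}\label{sec:hess}

One computation bounds the predictor, its gradient and its Hessian. The proof is in Appendix~\ref{app:hess}.

\begin{theo}[\textbf{Hessian bound}]\label{thm:hess}
Under Assumptions~\ref{as:act} and~\ref{as:scale}, let $\theta\in\Theta$, $w=w(\theta)$ and $\norm x=1$. Then $|f(\theta;x)|\le rA$, and
\begin{align}
\norm{\nabla_\theta f(\theta;x)}&\le G(w):=A+\frac{r\sqrt L\,q}{w},\\
\norm{\nabla^2_\theta f(\theta;x)}&\le H(w):=\frac{2\sqrt L\,q}{w}+\frac{r\,(2q+2Lq^2+\beta_\phi L^2q^2)}{w^2}
\ \le\ (8+2\beta_\phi)\,\frac{rL^2\Lambda}{\min\{w,w^2\}}.\label{eq:H}
\end{align}
\end{theo}

\begin{remark}[\textbf{Comparison with the original bound}]
The theorem in \citep[Section~4]{CCKB24} gives $\cO(rL^3\Lambda/\min\{w,w^2\})$, so \eqref{eq:H} improves on it by a factor $L$. If $\phi(0)=0$, then $q=\Lambda=1/\sqrt m$, and the only term of $H$ that is quadratic in $L$ decays like $1/m$.
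\end{remark}

\section{Optimization guarantees}\label{sec:opt}

We first give explicit forms of the two parameters in the loss reduction theorem. The proofs for this section are in Appendix~\ref{app:opt}. For $\kappa\in(0,1]$, let $Q^\theta_\kappa$ be the set of $\theta'$ with $|\cos(\theta'-\theta,\nabla\cL(\theta))|\ge\kappa$.

\begin{lemm}[\textbf{Smoothness}]\label{lem:smooth}
Under Assumptions~\ref{as:act} and~\ref{as:scale}, suppose the segment $[\theta,\theta']$ lies in $\Theta$. Put $b(w):=2G(w)^2+2(Y+rA)H(w)$. Then
\begin{equation}\label{eq:smooth}
\cL(\theta')\le\cL(\theta)+\ip{\nabla\cL(\theta)}{\theta'-\theta}+\frac\beta2\norm{\theta'-\theta}^2
\end{equation}
holds with $\beta=b(w(\tilde\theta))$ for some $\tilde\theta\in[\theta,\theta']$.
\end{lemm}

\begin{lemm}[\textbf{RSC}]\label{lem:rsc}
Suppose in addition that $\cL(\theta)>0$, $\theta'\in Q^\theta_\kappa$ and $\norm{\theta'-\theta}\le\rho_2$. Let $w_*$ be the minimum of $w$ on $[\theta,\theta']$. Then $\cL(\theta')\ge\cL(\theta)+\ip{\nabla\cL(\theta)}{\theta'-\theta}+\frac\alpha2\norm{\theta'-\theta}^2$ with
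\begin{equation}\label{eq:alpha}
\alpha=\frac{\kappa^2\norm{\nabla\cL(\theta)}^2}{2\cL(\theta)}-2H(w_*)\bigl(Y+rA+\rho_2G(w(\theta))\bigr).
\end{equation}
\end{lemm}

No proof in this paper uses Lemma~\ref{lem:rsc}. It is included to explain hypothesis~\eqref{eq:pl} below.

\begin{remark}[\textbf{Size of the parameters}]
By \eqref{eq:H} and $q^2\le2\Lambda$, the quantity $b(w)$ and the term subtracted in \eqref{eq:alpha} are respectively
\[
\cO\Bigl(A^2+\frac{r^2L^2A\Lambda}{\min\{w,w^2\}}\Bigr)
\qquad\text{and}\qquad
\cO\Bigl(\Bigl(1+\frac{\sqrt L}{\sqrt m\,w(\theta)}\Bigr)\frac{(1+\rho_2)r^2L^2A\Lambda}{\min\{w_*,w_*^2\}}\Bigr).
\]
Both are within the bounds of \citep[Section~5]{CCKB24}, for general $\phi$ and for $\phi(0)=0$. The requirement that no row vanish on the segment is implicit in the Taylor expansions of that paper. For a gradient step it holds automatically, as we show next.
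\end{remark}

\begin{asmp}[\textbf{Iterates}]\label{as:it}
We have $\theta_t\in\Theta$ and $\theta_{t+1}=\theta_t-\eta_t\nabla\cL(\theta_t)$ with $\eta_t>0$. Moreover, $\norm{v_{t+1}-v_0}\le\rho_1$ and $\norm{\theta_{t+1}-\theta_t}\le\rho_2$.
\end{asmp}

Let $\cL^*:=\inf_\Theta\cL$. When $\cL(\theta_t)>\cL^*$, define
\[
B_t:=\{\theta\in\Theta\cap Q^{\theta_t}_\kappa:\norm{\theta-\theta_t}\le\rho_2\},\qquad
\gamma_t:=\frac{\inf_{B_t}\cL-\cL^*}{\cL(\theta_t)-\cL^*}.
\]

\begin{theo}[\textbf{Loss reduction}]\label{thm:opt}
Under Assumptions~\ref{as:act}--\ref{as:it}, suppose that $\cL(\theta_t)>\cL^*$ and that $\alpha_t$ satisfies
\begin{equation}\label{eq:pl}
0<\alpha_t\le\frac{\kappa^2\norm{\nabla\cL(\theta_t)}^2}{2\cL(\theta_t)}.
\end{equation}
\begin{enumerate}
\item[(i)] The segment $[\theta_t,\theta_{t+1}]$ lies in $\Theta$, and $w\ge w(\theta_t)$ on it. Hence \eqref{eq:smooth} holds for the pair $(\theta_t,\theta_{t+1})$ with the constant of Lemma~\ref{lem:smooth}, and also with $b(w(\theta_t))$.
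\item[(ii)] We have $\gamma_t\in[0,1)$.
\item[(iii)] If $\eta_t=1/\beta_t$, where $\beta_t$ is any constant for which this pair satisfies \eqref{eq:smooth}, then $0<\alpha_t/\beta_t\le\kappa^2\le1$ and
\begin{equation}\label{eq:rate}
\cL(\theta_{t+1})-\cL^*\le\Bigl(1-\frac{\alpha_t}{\kappa^2\beta_t}\Bigr)(\cL(\theta_t)-\cL^*)
\le\Bigl(1-\frac{\alpha_t}{\beta_t}(1-\gamma_t)\Bigr)(\cL(\theta_t)-\cL^*).
\end{equation}
\end{enumerate}
\end{theo}

\begin{remark}[\textbf{Recovering the original theorem}]
In \citep[Section~5]{CCKB24}, the RSC parameter equals the right-hand side of \eqref{eq:pl} minus a nonnegative term, as in \eqref{eq:alpha}, and is assumed positive. It therefore satisfies \eqref{eq:pl}, whatever the hidden constants are. The conclusions there are $\gamma_t\in[0,1)$, $\alpha_t/\beta_t\in(0,1]$ and the weaker bound in \eqref{eq:rate}. Part (i) also provides a step size, $1/b(w(\theta_t))$, that can be computed without knowing $\theta_{t+1}$.
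\end{remark}

\section{Generalization guarantees}\label{sec:gen}

Now let the data be drawn i.i.d.\ from a distribution $\cD$ under which $\norm x=1$ and $|y|\le1$ almost surely. Write $\cL_\cD(\theta):=\E_\cD(f(\theta;x)-y)^2$. The following is proved in Appendix~\ref{app:gen}.

\begin{theo}[\textbf{Generalization bound}]\label{thm:gen}
Under Assumptions~\ref{as:act} and~\ref{as:scale}, suppose $\phi(0)=0$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
\[
\cL_\cD(\theta)-\cL(\theta)\le4r(1+r)\sqrt{\frac{2(L+1)\log2}{n}}+(1+r)^2\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{theo}

\begin{remark}[\textbf{Recovering the original constants}]
Since $\sqrt{2(L+1)\log2}\le\sqrt{2L\log2}+1$ and $(1+r)^2\le2(1+r^2)$, the right-hand side is at most
\[
4r(1+r)\frac{\sqrt{2L\log2}+1}{\sqrt n}+2(1+r^2)\sqrt{\frac{2\log(2/\delta)}{n}},
\]
which is the bound of \citep[Section~6]{CCKB24}.
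\end{remark}

\section{Conclusion}

We reproved the three theorems of \citet{CCKB24}, each in a somewhat stronger form. The Hessian bound comes from a sum over layers along one line, the loss reduction from one descent step, and the generalization bound from one contraction lemma. Like the original, the optimization theorem is a one-step statement, conditional on $\alpha_t>0$ and on the output layer staying in its ball. We do not address lower bounds on $\alpha_t$ along a trajectory.

\appendix

\section{The Hessian along a line}\label{app:hess}

\begin{proof}[Proof of Theorem~\ref{thm:hess}]
Fix a unit vector $\Delta$ in parameter space. Dots denote derivatives along $\theta+s\Delta$ at $s=0$. The Hessian is symmetric, so it suffices to bound $|f|$, $|\dot f|$ and $|\ddot f|$ uniformly in $\Delta$. Put $c_l:=\norm{\dot W_l}_F$. Then $\sum_lc_l^2\le1$, and hence $\sum_lc_l\le\sqrt L$.

\emph{The normalization.} Write one row, moving with constant velocity $D$, as $\sigma u$ with $\sigma>0$ and $\norm u=1$. Differentiating $\sigma u$ and $\norm u^2$ twice gives
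\[
D=\dot\sigma u+\sigma\dot u,\qquad 0=\ddot\sigma u+2\dot\sigma\dot u+\sigma\ddot u,\qquad
\ip u{\dot u}=0,\qquad \ip u{\ddot u}=-\norm{\dot u}^2.
\]
Thus $\norm D^2=\dot\sigma^2+\sigma^2\norm{\dot u}^2$ and $\ddot u=-\norm{\dot u}^2u-2\dot\sigma\dot u/\sigma$. The first identity gives $\sigma\norm{\dot u}\le\norm D$ and $2|\dot\sigma|\,\sigma\norm{\dot u}\le\norm D^2$, so the second gives $\sigma^2\norm{\ddot u}\le2\norm D^2$. Collecting the $m$ rows and using $\sigma\ge w$,
\[
\norm{U_l}_F=1,\qquad\norm{\dot U_l}_F\le\frac{c_l}{\sqrt m\,w},\qquad\norm{\ddot U_l}_F\le\frac{2c_l^2}{\sqrt m\,w^2}.
\]

\emph{The hidden layers.} Since $|\phi(z)|\le|z|+|\phi(0)|$, we have $\norm{a_l}\le\norm{a_{l-1}}+|\phi(0)|\sqrt m$. So $\norm{a_l}\le A$ for all $l$.

Next, $\dot a_l=\phi'(z_l)\odot\dot z_l$ and $\dot z_l=U_l\dot a_{l-1}+\dot U_la_{l-1}$, where $\odot$ is the entrywise product. Hence
\[
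\norm{\dot a_l}\le\norm{\dot z_l}\le\norm{\dot a_{l-1}}+\frac{qc_l}{w}.
\]
Summing from $\dot a_0=0$ gives $\norm{\dot a_l}\le\norm{\dot z_l}\le g:=\sqrt L\,q/w$ for all $l$.

Differentiating once more,
\[
\ddot a_l=\phi'(z_l)\odot\bigl(U_l\ddot a_{l-1}+\ddot U_la_{l-1}+2\dot U_l\dot a_{l-1}\bigr)+\phi''(z_l)\odot\dot z_l\odot\dot z_l.
\]
As $\norm{\dot z_l\odot\dot z_l}\le\norm{\dot z_l}^2$, this yields
\[
\norm{\ddot a_l}\le\norm{\ddot a_{l-1}}+\frac{2qc_l^2}{w^2}+\frac{2gc_l}{\sqrt m\,w}+\beta_\phi g^2.
\]
Summing from $\ddot a_0=0$ and using $1/\sqrt m\le q$ gives $\norm{\ddot a_L}\le2q/w^2+2g^2+\beta_\phi Lg^2$.

\emph{The output.} We have $\norm v\le r$, $\norm{\dot v}\le1$ and $\ddot v=0$. Therefore $|f|\le rA$, and
\[
|\dot f|=|\ip{\dot v}{a_L}+\ip v{\dot a_L}|\le A+rg=G(w),\qquad
|\ddot f|=|2\ip{\dot v}{\dot a_L}+\ip v{\ddot a_L}|\le2g+r\norm{\ddot a_L}\le H(w).
\]
The last inequality in \eqref{eq:H} follows from $q\le\Lambda$ and $q^2\le2/m+2L^2\phi(0)^2\le2\Lambda$.
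\end{proof}

\section{Training by a direct descent argument}\label{app:opt}

\subsection{Smoothness and loss reduction}

Write $f_i:=f(\cdot\,;x_i)$. By Theorem~\ref{thm:hess} and the triangle inequality, $\sqrt{\cL}\le Y+rA$ on $\Theta$.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Along any unit direction, Theorem~\ref{thm:hess} and Cauchy--Schwarz give
\[
\ddot\cL=\frac2n\sum_i\bigl(\dot f_i^{\,2}+(f_i-y_i)\ddot f_i\bigr)\le2G(w)^2+2\sqrt{\cL}\,H(w)\le b(w).
\]
Now apply Taylor's theorem with the Lagrange remainder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(i) The loss is unchanged when a hidden row is multiplied by a positive scalar. So its gradient with respect to that row is orthogonal to the row. By Pythagoras, no row is shorter anywhere on $[\theta_t,\theta_{t+1}]$ than at $\theta_t$. The output vector stays in its ball by convexity. The last claim holds because $b$ is decreasing.

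(ii) By (i) and Assumption~\ref{as:it}, the half-open segment $(\theta_t,\theta_{t+1}]$ lies in $B_t$, since the relevant cosine is $-1$. The loss initially decreases along it, because $\nabla\cL(\theta_t)\ne0$ by \eqref{eq:pl}. Hence $\cL^*\le\inf_{B_t}\cL<\cL(\theta_t)$.

(iii) Put $\mu:=\alpha_t/(\kappa^2\beta_t)>0$. By \eqref{eq:smooth} with $\eta_t=1/\beta_t$, and then by \eqref{eq:pl},
\[
0\le\cL(\theta_{t+1})\le\cL(\theta_t)-\frac{\norm{\nabla\cL(\theta_t)}^2}{2\beta_t}\le(1-\mu)\cL(\theta_t).
\]
Thus $\mu\le1$. Subtracting $\cL^*\ge(1-\mu)\cL^*$ gives the first inequality of \eqref{eq:rate}. The second holds because $\kappa^{-2}\ge1\ge1-\gamma_t$.
\end{proof}

\subsection{Restricted strong convexity (not needed for the theorems)}

\begin{proof}[Proof of Lemma~\ref{lem:rsc}]
Let $\Delta:=\theta'-\theta$, and define $e,J\in\R^n$ by $e_i=(f_i(\theta)-y_i)/\sqrt n$ and $J_i=\ip{\nabla f_i(\theta)}\Delta/\sqrt n$. Taylor's theorem for each $f_i$ gives $\cL(\theta')=\norm{e+J+R}^2$ with $\norm R\le H(w_*)\norm\Delta^2/2$. Therefore
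\[
\cL(\theta')\ge\norm e^2+2\ip eJ+\norm J^2-\norm{e+J}\,H(w_*)\norm\Delta^2.
\]
Here $\norm e^2=\cL(\theta)$, $2\ip eJ=\ip{\nabla\cL(\theta)}\Delta$ and $\norm{e+J}\le Y+rA+\rho_2G(w(\theta))$. Finally, Cauchy--Schwarz and $\theta'\in Q^\theta_\kappa$ give
\[
\norm J^2\ge\frac{\ip eJ^2}{\norm e^2}\ge\frac{\kappa^2\norm{\nabla\cL(\theta)}^2}{4\cL(\theta)}\norm\Delta^2.\qedhere
\]
\end{proof}

\section{Generalization from two-point inequalities}\label{app:gen}

Let $\epsilon$ be uniform on $\{\pm1\}^n$ and fix $\lambda>0$. For nonempty $T\subseteq[-1,1]^n$, put
\[
\Psi(T):=\E\sup_{\tau\in T}e^{\lambda\ip\epsilon\tau}.
\]
This functional is monotone, subadditive over unions, and unchanged by taking convex hulls.

\begin{lemm}[\textbf{Contraction}]\label{lem:contract}
Let $h(\tau)=(h_i(\tau_i))_{i=1}^n$, where each $h_i$ is $1$-Lipschitz on $[-1,1]$ and $h_i(0)=0$. Then $\Psi(h(T))\le\Psi(T)$.
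\end{lemm}

\begin{proof}
It suffices to apply the maps one coordinate at a time, so suppose only coordinate $i$ is changed. Condition on the other signs and set
\[
p(\tau):=e^{\lambda\sum_{j\ne i}\epsilon_j\tau_j},\qquad
X_\pm:=\sup_{\tau\in T}p(\tau)e^{\pm\lambda h_i(\tau_i)},\qquad
Z_\pm:=\sup_{\tau\in T}p(\tau)e^{\pm\lambda\tau_i}.
\]
We must show $X_++X_-\le Z_++Z_-$. Since $|h_i(\tau_i)|\le|\tau_i|$, both $X_\pm$ are at most $M:=\max\{Z_+,Z_-\}$. By the Lipschitz property and the symmetry between $\tau$ and $\tau'$,
\[
X_+X_-\le\sup_{\tau,\tau'\in T}p(\tau)p(\tau')e^{\lambda|\tau_i-\tau_i'|}=Z_+Z_-.
\]
Expanding $(M-X_+)(M-X_-)\ge0$ now gives $M(X_++X_-)\le M^2+Z_+Z_-=M(Z_++Z_-)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Fix the sample. For $0\le l\le L$, let $T_l$ be the set of vectors $(\ip u{a_l(x_i)})_{i=1}^n$, over all $\norm u\le1$ and all hidden weights with nonzero rows. Here $A=1$, so $\norm{a_l}\le1$ and $T_l\subseteq[-1,1]^n$.

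\emph{The input.} For any vectors $\xi,\zeta\in\R^d$,
\[
\cosh\norm{\xi+\zeta}+\cosh\norm{\xi-\zeta}\le2\cosh\norm\xi\,\cosh\norm\zeta.
\]
Indeed, $\cosh\sqrt s=\sum_ks^k/(2k)!$ is convex for $s\ge0$. For fixed norms, the left side is therefore an even convex function of $\ip\xi\zeta$. It is largest for parallel vectors, where equality holds. Averaging over one sign at a time, we obtain
\[
\Psi(T_0)=\E\,e^{\lambda\norm{\sum_i\epsilon_ix_i}}\le2\,\E\cosh\Bigl\lVert\lambda\sum_i\epsilon_ix_i\Bigr\rVert\le2(\cosh\lambda)^n\le2e^{n\lambda^2/2}.
\]

\emph{The hidden layers.} The map $\psi(s):=\sqrt m\,\phi(s/\sqrt m)$ is $1$-Lipschitz and vanishes at zero. By \eqref{eq:net},
\[
\ip u{a_l}=\sum_{j=1}^m\frac{u_j}{\sqrt m}\,\psi\Bigl(\frac{\ip{W_{l,j}}{a_{l-1}}}{\norm{W_{l,j}}}\Bigr),
\qquad\text{where }\sum_{j=1}^m\frac{|u_j|}{\sqrt m}\le1.
\]
So $T_l$ lies in the convex hull of $\psi(T_{l-1})\cup(-\psi)(T_{l-1})$. Lemma~\ref{lem:contract} gives $\Psi(T_l)\le2\Psi(T_{l-1})$, and hence $\Psi(T_L)\le2^{L+1}e^{n\lambda^2/2}$.

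\emph{The loss.} Let $K:=2r(1+r)$. The maps $h_i(s):=((rs-y_i)^2-y_i^2)/K$ satisfy the hypotheses of Lemma~\ref{lem:contract}, and $(f(\theta;x_i)/r)_{i=1}^n\in T_L$ for $\theta\in\Theta$. Using $\E\sum_i\epsilon_iy_i^2=0$ and Jensen's inequality,
\[
\E_\epsilon\sup_{\theta\in\Theta}\frac1n\sum_i\epsilon_i(f(\theta;x_i)-y_i)^2
\le\frac{K}{n\lambda}\log\Psi(h(T_L))
\le K\Bigl(\frac{(L+1)\log2}{n\lambda}+\frac\lambda2\Bigr).
\]
For $\lambda=\sqrt{2(L+1)\log2/n}$, the right side equals $K\lambda$.

We finish with the standard Rademacher bound \citep[Theorem~3.3]{MRT18}. For a class $\mathcal F$ of functions with values in $[0,B]$ and i.i.d.\ samples $\omega_1,\dots,\omega_n$, it states that with probability at least $1-\delta$,
\[
\sup_{F\in\mathcal F}\Bigl(\E F-\frac1n\sum_iF(\omega_i)\Bigr)
\le2\,\E_{\omega,\epsilon}\sup_{F\in\mathcal F}\frac1n\sum_i\epsilon_iF(\omega_i)+B\sqrt{\frac{\log(1/\delta)}{2n}}.
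\]
Our losses take values in $[0,(1+r)^2]$, and the first term on the right is at most $2K\lambda$. This is the claimed bound.
\end{proof}

\end{document}
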